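# Repeated geometric transfers of income

Claude

*Autonomous unpublished manuscript*

**Abstract.** A geometric rule redistributes a doubly infinite stream of income by letting each generation keep a share of what it holds and pass on the rest. We ask which rules can be approximated by applying several geometric rules in succession. Among balanced rules, three axioms characterize those that can be approximated stream by stream. Our main result determines the translation invariant rules that can be approximated uniformly over streams. For these targets, letting the shares depend on the generation does not enlarge the set of rules that can be reached, although it can reduce the number of rounds from order $1/\epsilon$ to $O(\log^3(1/\epsilon))$. We also compute the exact distance from all compositions of geometric rules to the rule under which each generation bequeaths a fixed share of its own income.

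## 1 Introduction

Algaba, Moreno-Ternero, Rémila and Solal (2026) study transfers of income among generations indexed by the integers. They show that five axioms characterize the *geometric* rules, under which each generation pools its income with its inheritance, keeps a share, and passes on the remainder. Such a rule need not leave its own outcome unchanged, and Algaba et al. use an idempotency axiom to exclude a second round of transfers. In this paper we allow further rounds, and we ask what they can achieve.

A simple target shows what is at stake. Suppose each generation is to leave a share $p$ of its own income to its successor and to keep all it inherits. A geometric rule does not distinguish earned from inherited income. With finitely many generations, repetition solves the problem: let the generations act one at a time, from the last to the first. With infinitely many generations there is no last one. Still, one might hope to come arbitrarily close by using many rounds, with shares tailored to each generation and each round.

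We show that this is impossible for every $p>0$. More generally, consider a nonzero translation invariant rule that can be approximated stream by stream. It decomposes into geometric factors, a Poisson factor and bequest factors (Proposition 2). Our results are as follows.

- The rule can be approximated uniformly over streams if and only if it has no bequest factor, and rounds that treat all generations alike then suffice. If it has a bequest factor, a fixed small error over $H$ consecutive generations requires $H-O(1)$ rounds (Theorem 1).
- For the bequest rule above, the infimum of the worst-case error per unit of income is exactly $2(1-\sqrt{1-p})^2$ if $p\le 3/4$, and $2p-1$ otherwise (Theorem 2).
- Without bequest factors, $O(\log^3(1/\epsilon))$ rounds with generation-specific shares achieve error $\epsilon$. For a nontrivial Poisson rule, rounds that treat all generations alike must number at least a constant times $1/\epsilon$ (Theorem 3).

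Geometric rules for finite populations were characterized by Hougaard et al. (2017) and by Martínez and Moreno-Ternero (2026). The work closest to ours, however, is in the theory of total positivity. The factorization of finite totally nonnegative matrices goes back to Whitney (1952), Loewner (1955) and Cryer (1976), and Frydman and Singer (1979) relate it to birth and death processes. The translation invariant matrices were classified by Aissen et al. (1952) and Edrei (1952). Our two propositions on stream-by-stream approximation adapt these results. To our knowledge, the three theorems are new.

Up to scaling, geometric and bequest rules are the *curls* and *whirls* of Lam and Pylyavskyy (2012). They separate these two kinds of factor for matrices of a fixed period, and they recover parameters from ratios of minors. Our approximating rules may have unbounded periods or none. Mañas (2026) studies the stability in norm of bidiagonal factorizations of semi-infinite matrices, under perturbations within a fixed band. We impose no band. Nakagawa and Ueda (2026) show that a nonzero winding number prevents a stochastic matrix from being generated by local Markov dynamics. In our setting the winding number detects only bequest shares above $1/2$, whereas Theorem 1 excludes every positive share.

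## 2 The model

We use the framework of Algaba et al. (2026). A **stream of income** is an element of $L^1_+$, the set of functions $r:\mathbb Z\to\mathbb R_+$ with $\|r\|=\sum_i|r_i|<\infty$. The stream $e^j$ gives one unit to generation $j$ and nothing to the others. An **allocation rule** is a function $\phi:L^1_+\to L^1_+$.

**Geometric rules** ($\phi^\lambda$): For $\lambda:\mathbb Z\to[0,1]$,
$$\phi^\lambda_i(r)=\lambda_i\sum_{j\le i}\ \prod_{k=j}^{i-1}(1-\lambda_k)\,r_j .$$

A geometric rule is **uniform** if $\lambda$ is constant. The constant $1$ gives the identity. The constant $0$ gives the full-transfer rule $\phi^0$, which always returns the null stream. Geometric rules are *feasible*, that is, $\|\phi^\lambda(r)\|\le\|r\|$.

**Compound rules** ($\mathcal C_K$): The rules $\phi^{\lambda^K}\circ\cdots\circ\phi^{\lambda^1}$, for arbitrary $\lambda^1,\dots,\lambda^K:\mathbb Z\to[0,1]$.

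We call the $K$ factors *rounds*. Note that $\mathcal C_K\subseteq\mathcal C_{K+1}$, and let $\mathcal C=\bigcup_K\mathcal C_K$. A compound rule is **uniform** if each of its rounds is uniform. The share may still vary from round to round.

The distance between two rules is the worst-case discrepancy per unit of income:
$$d(\phi,\psi)=\inf\{c\ge0:\ \|\phi(r)-\psi(r)\|\le c\|r\|\text{ for each }r\in L^1_+\}.$$
A rule $\phi$ is **weakly attainable** if there are $\psi^n\in\mathcal C$ with $\|\psi^n(r)-\phi(r)\|\to0$ for each $r$. It is **strongly attainable** if there are $\psi^n\in\mathcal C$ with $d(\psi^n,\phi)\to0$. The second notion suits a planner who must fix the procedure before knowing which generations will earn the income.

A rule has **profile** $f(z)=\sum_{n\ge0}a_nz^n$ if $\phi_i(r)=\sum_{n\ge0}a_nr_{i-n}$ for each $i$ and $r$. Composing rules multiplies their profiles. The uniform geometric rule with share $\mu$ has profile $\mu/(1-(1-\mu)z)$. Two other families will be important.

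**Bequest rules** ($\beta^p$): For $p\in[0,1]$, $\beta^p_i(r)=(1-p)r_i+p\,r_{i-1}$. The profile is $1-p+pz$.

**Poisson rules** ($\pi^\gamma$): For $\gamma\ge0$, the rule with profile $e^{\gamma(z-1)}$.

## 3 Axiomatic analysis

### 3.1 Axioms

The first three axioms come from Algaba et al. (2026).

**Balance**: For each $r$, $\|\phi(r)\|=\|r\|$.

**Independence of a future income**: If $r$ and $r'$ differ only at $j$, then $\phi_i(r)=\phi_i(r')$ for each $i<j$.

**Translation invariance**: If $r'_{i+1}=r_i$ for each $i$, then $\phi_{i+1}(r')=\phi_i(r)$ for each $i$.

The next one is standard. It allows two sources of income to be treated separately.

**Additivity**: For each pair $r,r'$, $\phi(r+r')=\phi(r)+\phi(r')$.

The last one is the classical variation diminishing property, read as an axiom. A change from $r'$ to $r$ creates winners and losers. Any alternation between them after the transfers should already be present before the transfers.

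**No new reversals**: If $i_1<\dots<i_n$ satisfy $(-1)^t(\phi_{i_t}(r)-\phi_{i_t}(r'))>0$ for each $t$, then there are $j_1<\dots<j_n$ with $(-1)^t(r_{j_t}-r'_{j_t})>0$ for each $t$.

For instance, if all winners precede all losers before the transfers, they also do so afterwards.

### 3.2 Preliminary results

An additive rule is monotone, and hence homogeneous. If it is also feasible, truncating $r$ shows that $\phi(r)=Ar$, where $A_{ij}=\phi_i(e^j)$. We call $A$ the **matrix** of $\phi$. Balance means that $A$ is *stochastic*, that is, its columns sum to one. Independence of a future income means that $A$ is lower triangular. For rules with matrices,
$$d(\phi,\psi)=\sup_j\|\phi(e^j)-\psi(e^j)\|.$$

For $x:\mathbb Z\to\mathbb R_+$, let $C(x)$ be the lower triangular matrix with entries $C(x)_{ij}=\prod_{k=j}^{i-1}x_k$ for $i\ge j$. The matrix of $\phi^\lambda$ is $\operatorname{diag}(\lambda)\,C(1-\lambda)$.

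Given a matrix, let $D_{n,m}(j)$ be its minor with columns $j,\dots,j+n-1$ and rows $j+m,\dots,j+m+n-1$, and let $D_{0,m}(j)=1$. For $n,m\ge1$, the Desnanot–Jacobi identity reads
$$D_{n+1,m}(j)\,D_{n-1,m}(j+1)=D_{n,m}(j)\,D_{n,m}(j+1)-D_{n,m+1}(j)\,D_{n,m-1}(j+1).\tag{1}$$

A matrix is **totally nonnegative** (TN) if all its minors are nonnegative. We use the following classical facts. For the first two, see Pinkus (2010).

**(F1)** Products of finite TN matrices are TN. If $M$ is a finite TN matrix and $Mx\neq0$, then $Mx$ has no more sign changes than $x$, zeros being discarded. If the two numbers are equal, the first nonzero entries of $x$ and $Mx$ have the same sign.

**(F2)** The determinant of a square TN matrix is at most the product of the determinants of two complementary diagonal blocks. In particular, a TN matrix with entries in $[0,1]$ has minors in $[0,1]$.

**(F3)** A finite lower triangular TN matrix is a product of nonnegative lower bidiagonal matrices (Cryer, 1976; Ando, 1987). If it has order $P$ and unit diagonal, then $P-1$ factors with unit diagonal suffice (de Boor and Pinkus, 1982).

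**(F4)** Let $(a_n)$ be a nonzero sequence with $a_n=0$ for $n<0$. The matrix $(a_{i-j})$ is TN if and only if
$$\sum_na_nz^n=c\,z^se^{\gamma z}\prod_{k}\frac{1+\alpha_kz}{1-\xi_kz},$$
with $c>0$, an integer $s\ge0$, $\gamma,\alpha_k,\xi_k\ge0$ and $\sum_k(\alpha_k+\xi_k)<\infty$ (Aissen et al., 1952; Edrei, 1952).

**(F5)** Let $\sum_n g_nz^n$ be holomorphic at $0$ and meromorphic in $\mathbb C$. List its poles $z_1,z_2,\dots$ with multiplicity, by nondecreasing modulus. Then
$$\limsup_{n\to\infty}\big|\det(g_{n+s-t})_{s,t=1}^m\big|^{1/n}=|z_1\cdots z_m|^{-1},$$
where the right side is $0$ if there are fewer than $m$ poles (Hadamard, 1892).

The first two propositions describe weak attainability.

**Proposition 1.** *For a rule satisfying balance, the following statements are equivalent:*

1. *It is weakly attainable.*
2. *It satisfies additivity, independence of a future income and no new reversals.*
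3. *It has a lower triangular TN matrix.*

**Proposition 2.** *A rule $\phi\ne\phi^0$ satisfying translation invariance is weakly attainable if and only if it has a profile*
$$f(z)=e^{\gamma(z-1)}\prod_{k\ge1}\frac{\mu_k}{1-(1-\mu_k)z}\ \prod_{k\ge1}(1-p_k+p_kz),\tag{2}$$
*where $\gamma\ge0$, $\mu_k\in(0,1]$, $p_k\in[0,1]$ and $\sum_k(1-\mu_k+p_k)<\infty$.*

We call the terms with $p_k>0$ the **bequest factors** of $\phi$. They are determined by $\phi$, since the zeros of the meromorphic function $f$ are the corresponding points $1-1/p_k$.

The third proposition records the trace left by a finite number of rounds.

**Proposition 3.** *The matrix of a rule in $\mathcal C_K$ is TN, and its minors satisfy $D_{n,m}(j)=0$ for each $n>K$, $m\ge1$ and $j\in\mathbb Z$.*

All three propositions are proved in the appendix.

### 3.3 The main result

**Theorem 1.** *For a rule $\phi\ne\phi^0$ satisfying translation invariance, the following statements are equivalent:*

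1. *It is strongly attainable.*
2. *It is a limit, for the distance $d$, of uniform compound rules.*
3. *It has a profile (2) with no bequest factor.*

*Furthermore, suppose $\phi$ has a profile (2) with a bequest factor. Then there are $\delta>0$ and $c>0$, depending only on $\phi$, with the following property. If $\psi\in\mathcal C_K$ and $|\psi_i(e^j)-\phi_i(e^j)|\le\delta$ for all $i,j$ in an interval of $H$ generations, then $K\ge H-c$.*

**Proof.** Statement 2 clearly implies statement 1. Assume statement 3. The function
$$f_n(z)=\Big(1+\frac{\gamma(1-z)}n\Big)^{-n}\prod_{k\le n}\frac{\mu_k}{1-(1-\mu_k)z}$$
is the profile of a uniform compound rule with positive shares, $n$ of which equal $n/(n+\gamma)$. As $f_n\to f$ uniformly on the unit disc, the coefficients converge. They form probability distributions, so they converge in $\ell^1$ by Scheffé's lemma. This gives statement 2.

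By Proposition 2, the implication from 1 to 3 follows from the last assertion of the theorem, which we now prove. We show that finitely many strict inequalities, which survive small errors, force minors of every order to be positive. The recursion we use is that of the quotient-difference scheme (Rutishauser, 1954), applied to a matrix that need not be translation invariant.

Let $f(z)=\sum_n a_nz^n$ be the profile of $\phi$. Let $T_{n,m}$ be the minor $D_{n,m}(j)$ of the matrix of $\phi$, which does not depend on $j$. By (F4) this matrix is TN, so (F2) gives $T_{n+n',m}\le T_{n,m}T_{n',m}$. By Fekete's lemma, we may define
$$q_m=\lim_{n\to\infty}T_{n,m}^{1/n}=\inf_{n\ge1}T_{n,m}^{1/n}\in[0,1].$$

**Step 1.** *There is $m\ge1$ such that $q_{m-1}q_{m+1}<q_m^2$.*

If $a_0=0$, let $m$ be the first index with $a_m>0$. Then $T_{n,m}=a_m^n$ and $T_{n,m-1}=0$ for $n\ge1$, and the inequality follows.

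If $a_0>0$, then all $p_k<1$. Arrange the numbers $\alpha_k=p_k/(1-p_k)$ in nonincreasing order, discarding zeros if infinitely many are positive. The function $1/f=\sum_n g_nz^n$ is meromorphic, with poles at the points $-1/\alpha_k$ for $\alpha_k>0$. The matrices $(a_{i-j})$ and $(g_{i-j})$ of order $n+m$ are inverse to each other. Jacobi's formula for the minors of an inverse gives
$$T_{n,m}=a_0^{\,n+m}\,\big|\det(g_{n+s-t})_{s,t=1}^m\big|.$$
By (F5), $q_m=a_0\alpha_1\cdots\alpha_m$ for each $m\ge0$. Since $\alpha_1>0$ and $\alpha_k\to0$, there is $m\ge1$ with $\alpha_m>\alpha_{m+1}$. This $m$ has the required property.

**Step 2.** *Choice of $\delta$.*

Fix $m$ as in Step 1. Choose $u_->q_{m-1}$, $u_+>q_{m+1}$ and $0<v<w<q_m$ such that
$$\theta=u_-u_+/v^2<1.$$
Choose $n_0\ge1$ with $T_{n_0,m\pm1}<u_\pm^{n_0}$, and let $\Gamma=\min\{1,u_-,u_+\}^{-n_0}$.

As $w<q_m$, the inequality $T_{N,m}>wT_{N-1,m}$ holds for infinitely many $N\ge1$. Fix such an $N$ for which
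$$\Gamma^2\sum_{n\ge N}\theta^n<1-v/w.$$
Since $T_{n,m}\ge q_m^n$ for each $n$, the matrix of $\phi$ satisfies, for each $j$,
$$D_{n_0,m\pm1}(j)<u_\pm^{n_0},\qquad D_{N,m}(j)>v^N,\qquad D_{N,m}(j)>wD_{N-1,m}(j)>0.\tag{3}$$
Up to translation, these are finitely many strict inequalities in finitely many entries. Hence there is $\delta>0$ such that they still hold when each entry changes by at most $\delta$.

Now let $\psi\in\mathcal C_K$ be as in the statement, and label the interval $W=\{1,\dots,H\}$. From here on, $D_{n,m}(j)$ refers to the matrix of $\psi$. We consider only minors whose rows and columns lie in $W$, and these satisfy (3).

The matrix of $\psi$ is TN and has entries in $[0,1]$. Split a minor into diagonal blocks of order $n_0$ and one smaller block. Then (F2) and (3) yield
$$D_{n,m\pm1}(j)\le \Gamma u_\pm^n\qquad\text{for each }n.\tag{4}$$

**Step 3.** *Let $\sigma_n=1-\Gamma^2\sum_{N\le k<n}\theta^k$, so that $v/w<\sigma_n\le1$. For each $n\ge N$ and each minor $D_{n,m}(j)$ within $W$,*
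$$D_{n,m}(j)\ge v^n\qquad\text{and}\qquad D_{n,m}(j)\ge w\sigma_nD_{n-1,m}(j)>0 .$$

We proceed by induction on $n$. The case $n=N$ is contained in (3). Assume the claim for $n$, and let $D_{n+1,m}(j)$ lie within $W$. Then so do all the minors in (1). By (1), (4) and the induction hypothesis,
$$
\begin{aligned}
\frac{D_{n+1,m}(j)}{D_{n,m}(j)}
&=\frac{D_{n,m}(j+1)}{D_{n-1,m}(j+1)}\left(1-\frac{D_{n,m+1}(j)\,D_{n,m-1}(j+1)}{D_{n,m}(j)\,D_{n,m}(j+1)}\right)\\
&\ge w\sigma_n(1-\Gamma^2\theta^n)\ \ge\ w\sigma_{n+1}\ >\ v .
\end{aligned}
$$
This proves both inequalities for $n+1$.

**Step 4.** *Conclusion.*

If $H\ge N+m$, Step 3 gives $D_{H-m,m}(1)>0$. Proposition 3 then forces $K\ge H-m$. Therefore $c=N+m$ works for every $H$. ∎

As profiles multiply under composition, the theorem and the two characterizations of weak attainability give the following axiomatic statement.

**Corollary 1.** *A rule satisfying balance and translation invariance is strongly attainable if and only if it satisfies additivity, independence of a future income and no new reversals, and it cannot be written as $\chi\circ\beta^p$ with $p>0$ and $\chi$ satisfying these five axioms.*

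## 4 Further insights

By Theorem 1, a bequest rule with $p>0$ lies at a positive distance from $\mathcal C$. This distance can be computed exactly. Let
$$\Delta(p)=\begin{cases}2\big(1-\sqrt{1-p}\big)^2&\text{if }0\le p\le3/4,\\[2pt] 2p-1&\text{if }3/4\le p\le1.\end{cases}$$

**Theorem 2.** *For each $p\in[0,1]$,*
$$\inf_{\psi\in\mathcal C}d(\psi,\beta^p)=\Delta(p).$$
*Furthermore, if $\psi\in\mathcal C_K$, then among any $K+1$ consecutive generations there is one, $j$, with $\|\psi(e^j)-\beta^p(e^j)\|\ge\Delta(p)$.*

The lower bound uses a comparison familiar from the theory of chain sequences (Wall, 1948). The upper bound uses shares that rise slowly and then drop, in the spirit of the cycles of Usiskin (1964).

**Proof.** The case $p=0$ is trivial, so let $p>0$.

**Step 1.** *Let $\psi\in\mathcal C_K$ have matrix $A$, and write $h_j=A_{jj}$, $b_j=A_{j+1,j}$ and $c_j=A_{j+2,j}$. For each $w>0$, any $K+1$ consecutive generations include one with*
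$$b_j\le wh_j+c_j/w.\tag{5}$$

Label the generations $1,\dots,K+1$ and suppose that all of them violate (5). Write $D_n=D_{n,1}(1)$. For $n\ge2$, expanding along the last column gives $D_n=b_nD_{n-1}-h_nD'$. Here $D'$ is the minor with rows $2,\dots,n-1,n+1$ and columns $1,\dots,n-1$. By (F2), $D'\le c_{n-1}D_{n-2}$. Thus
$$D_n\ge b_nD_{n-1}-h_nc_{n-1}D_{n-2}.$$

We claim that $D_n>c_nD_{n-1}/w\ge0$ for $1\le n\le K+1$. For $n=1$, we have $D_1=b_1>c_1/w$. If the claim holds for $n-1$, then $D_{n-1}>0$ and $c_{n-1}D_{n-2}<wD_{n-1}$. Hence
$$D_n\ge(b_n-wh_n)D_{n-1}>c_nD_{n-1}/w .$$
It follows that $D_{K+1}>0$, which contradicts Proposition 3.

**Step 2.** *The lower bound.*

Let $0<w\le1$ and let $j$ satisfy (5). Put $x=h_j-(1-p)$ and $y=b_j-p$. Multiplying (5) by $2w$ gives
$$2w^2x-2wy+2c_j\ge2w\big(p-w(1-p)\big).$$
By feasibility, $-(1-w)(x+y+c_j)\ge0$. Adding the two inequalities and dividing by $1+w$, we obtain
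$$(2w-1)x-y+c_j\ \ge\ \frac{2w\big(p-w(1-p)\big)}{1+w}.$$
The left side is at most $|x|+|y|+c_j\le\|\psi(e^j)-\beta^p(e^j)\|$. The right side equals $\Delta(p)$ if we take $w=1/\sqrt{1-p}-1$ for $p\le3/4$, and $w=1$ for $p\ge3/4$.

**Step 3.** *The upper bound.*

Let $u=\max\{\sqrt{1-p},\,1/2\}$ and $N\ge1$. If $j$ has residue $k\in\{0,\dots,N\}$ modulo $N+1$, let
$$y_j=u^{2(1-k/N)}\in[u^2,1].$$
Consider two stages. In each stage, generation $j$ keeps a share of what it held at the start of the stage and hands the rest to $j+1$. The share is $y_j$ in the first stage and $u^2/y_j$ in the second.

In each stage, one residue class hands over nothing. Let the other $N$ classes act one at a time, starting with the class just before the idle one and moving backwards. Each such move is a geometric rule, in which all other classes keep everything. Every generation acts before it receives anything in that stage. Hence the two stages define a rule $\psi\in\mathcal C_{2N}$.

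Out of $e^j$, this rule gives $u^2$ to generation $j$, the amount $c_j=(1-y_j)(1-u^2/y_{j+1})$ to generation $j+2$, and the rest to generation $j+1$. Let $\bar u=u^{1+1/N}$. Since $y_{j+1}\le u^{-2/N}y_j$ for each $j$,
$$c_j\le(1-y_j)(1-\bar u^2/y_j)=1+\bar u^2-y_j-\bar u^2/y_j\le(1-\bar u)^2 .$$
As $u^2\ge1-p$, it follows that
$$d(\psi,\beta^p)\le2\big(u^2-(1-p)+(1-\bar u)^2\big).$$
The right side tends to $\Delta(p)$ as $N\to\infty$. ∎

For example, if each generation is to bequeath half of its income, no number of rounds brings the error below $3-2\sqrt2\approx0.17$.

We now turn to the translation invariant rules that are strongly attainable. By Theorem 1, generation-specific shares are not needed to reach them. Such shares can, however, make convergence much faster.

**Theorem 3.** *The following statements hold:*

1. *Let $\phi\neq\phi^0$ be translation invariant and strongly attainable, with profile $\sum_n a_nz^n$. For each integer $P\ge1$,*
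$$\inf_{\psi\in\mathcal C_{P^3}}d(\psi,\phi)\le 2a_P/a_0 .$$
*In particular, $O(\log^3(1/\epsilon))$ rounds achieve error $\epsilon$ as $\epsilon\to0$, with a constant depending on $\phi$.*
2. *Let $\gamma>0$. Each uniform compound rule $\psi$ with $K$ rounds satisfies $d(\psi,\pi^\gamma)\ge\gamma^2e^{-2\gamma}/(8K)$.*

The first statement uses Carathéodory's theorem in the way it is used for positive quadrature formulas (Tchakaloff, 1957). The second is an elementary relative of the first-order barrier for positive numerical schemes (Bolley and Crouzeix, 1978).

**Proof.** For the first statement, note that $a_0>0$ by Theorem 1. Both sides of the inequality are continuous in $\phi$. By the proof of Theorem 1, we may therefore assume that $\phi$ is a uniform compound rule with positive shares $\mu_1,\dots,\mu_M$, where $M$ is arbitrary. We may also assume that $\tau=a_P/a_0<1$, since feasible rules are at distance at most $2$.

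**Step 1.** *Thinning the transfers made by every $P$-th generation.*

For $y\in\mathbb R_+^M$, let $x^t_k=y_t$ if $P$ divides $k$, and $x^t_k=1-\mu_t$ otherwise. Let $B(y)=C(x^M)\cdots C(x^1)$. This matrix has unit diagonal and, for $i>j$,
$$B(y)_{ij}=\sum_{1\le t_j\le\dots\le t_{i-1}\le M}\ \prod_{k=j}^{i-1}x_k^{t_k}.\tag{6}$$
For $y^*=(1-\mu_t)_t$, we have $B(y^*)_{ij}=a_{i-j}/a_0$.

If $i-j\le P$, the set $\{j,\dots,i-1\}$ contains at most one multiple of $P$. If it contains none, (6) does not depend on $y$. If it contains one, (6) is a linear form in $y$. By periodicity, there are at most $R=P(P+1)/2$ such forms.

By Carathéodory's theorem for cones, some $y\in\mathbb R^M_+$ with at most $R$ nonzero entries gives these forms the same values as $y^*$. For this $y$, the matrix $B=B(y)$ satisfies
$$B_{ij}=a_{i-j}/a_0\qquad\text{for }0\le i-j\le P.\tag{7}$$

**Step 2.** *$B$ is a product of at most $P^3$ matrices of the form $C(x)$.*

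The factors with $y_t=0$ form at most $R+1$ runs of consecutive factors. The product of a run is block diagonal, with identical blocks $U$ of order $P$. Each factor restricts to a TN matrix on a block (see the proof of Proposition 3). So $U$ is TN and lower triangular, with unit diagonal.

Let $J=\operatorname{diag}((-1)^i)$. By Jacobi's formula, $JU^{-1}J$ is TN. By (F3), it is a product of $P-1$ nonnegative lower bidiagonal matrices with unit diagonal. If such a matrix $G$ has subdiagonal $x$, then $JG^{-1}J=C(x)$ on the block. Extending each $x$ periodically, with zeros between blocks, we write the run as a product of $P-1$ matrices $C(x)$. The total number of factors is at most
$$R+(R+1)(P-1)\le P^3.$$

**Step 3.** *Normalization.*

Dropping one order constraint in (6) gives $B_{i+P,j}\le B_{i+P,i}B_{ij}=\tau B_{ij}$ for $i\ge j$. Hence each column of $B$ sums to at most $h/(1-\tau)$, where $h=\sum_{n<P}a_n/a_0$. The same holds for $B(y^*)$.

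Divide each column by its sum. For $B(y^*)$, this gives the matrix of $\phi$. For $B$, it gives the matrix of a rule $\psi\in\mathcal C_{P^3}$, by Lemma 1 in the appendix.

By (7), both $\phi(e^j)$ and $\psi(e^j)$ give at least $(1-\tau)a_n/(a_0h)$ to generation $j+n$, for $0\le n<P$. These amounts sum to $1-\tau$, so $d(\psi,\phi)\le2\tau$. This proves the inequality. The bound on the number of rounds follows because a profile (2) has radius of convergence greater than one, so that $a_P$ decays exponentially.

For the second statement, let $\psi$ have shares $1-x_1,\dots,1-x_K$ and profile $\sum_n b_nz^n$. Then
$$b_1=b_0\sum_t x_t,\qquad 2b_2=b_0\Big(\big(\textstyle\sum_t x_t\big)^2+\sum_t x_t^2\Big).$$
By the Cauchy–Schwarz inequality, $2b_0b_2-b_1^2\ge b_1^2/K$. The left side vanishes at the coefficients of $\pi^\gamma$, and its partial derivatives are bounded by $2$ in absolute value on $[0,1]^3$. Writing $E=d(\psi,\pi^\gamma)$, we get $2E\ge b_1^2/K$.

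Let $a=\gamma e^{-\gamma}$. If $E\le a/2$, then $b_1\ge a/2$, and so $E\ge a^2/(8K)$. Otherwise, $E>a/2\ge a^2/(8K)$. ∎

## 5 Discussion

Theorems 1 and 3 divide the weakly attainable, translation invariant rules into two classes. Without a bequest factor, a number of rounds polylogarithmic in $1/\epsilon$ serves all generations at once. With a bequest factor, however small, the number of rounds needed for a fixed small error grows at least linearly with the number of generations served.

The obstruction concerns the generations that are served worst. If one generation in every $N$ is exempted from bequeathing, the bequest rule becomes a compound rule, and the income of every other generation is allocated exactly as intended. Errors can thus be made as rare as one likes. By Theorem 2, they cannot be made small for everyone.

Two questions remain open. We have not characterized the strongly attainable rules that violate translation invariance. Nor do we know the best exponent of the logarithm in Theorem 3.

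## 6 Appendix

### 6.1 Proofs of the propositions

We begin with a normalization lemma.

**Lemma 1.** *Let $F_1,\dots,F_K$ be nonnegative lower triangular matrices with positive diagonals, indexed by $\mathbb Z$ or by a finite interval. Suppose $B=F_1\cdots F_K$ has finite column sums. Dividing each column of $B$ by its sum gives a product $G_1\cdots G_K$, where $G_t$ is stochastic and has the same zero entries as $F_t$. If the index set is $\mathbb Z$ and $F_t=C(x)$, then $G_t$ is the matrix of a geometric rule.*

**Proof.** Let $s^t_j$ be the sum of column $j$ of $F_1\cdots F_t$, and let $s^0_j=1$. These sums are positive. They are finite, because column $j$ of $B$ dominates a positive multiple of that column. The matrices
$$G_t=\operatorname{diag}(s^{t-1})\,F_t\,\operatorname{diag}(s^t)^{-1}$$
are stochastic, and their product is $B\operatorname{diag}(s^K)^{-1}$.

If $F_t=C(x)$, then $s^t_j=s^{t-1}_j+x_js^t_{j+1}$. Let $\lambda_j=s_j^{t-1}/s^t_j\in(0,1]$. Then $1-\lambda_j=x_js^t_{j+1}/s^t_j$, and hence $(G_t)_{ij}=\lambda_i\prod_{k=j}^{i-1}(1-\lambda_k)$. ∎

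**Proof of Proposition 3.** For lower triangular matrices, restriction to a finite interval commutes with products. The restriction of $C(x)$ is a product of TN matrices, each obtained from the identity by placing $x_k$ in position $(k+1,k)$, with larger $k$ further to the left. By (F1), compound rules have TN matrices.

Let $A$ be the matrix of a rule in $\mathcal C_K$, restricted to $\{j,\dots,j+m+n-1\}$. Suppose first that all shares are positive. The inverse of each restricted round is lower bidiagonal. Therefore the nonzero vector $\xi=A^{-1}e^j$ is supported on $\{j,\dots,j+K\}\subseteq\{j,\dots,j+n-1\}$. As $A\xi=e^j$ vanishes in rows $j+m,\dots,j+m+n-1$, we get $D_{n,m}(j)=0$. This minor is a polynomial in finitely many shares, so it also vanishes when some shares are zero. ∎

**Proof of Proposition 1.** We first show that statements 2 and 3 are equivalent. It suffices to check that a rule with matrix $A$ satisfies no new reversals if and only if $A$ is TN.

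Let $A$ be TN, let $x=r-r'$, and suppose $(-1)^t(Ax)_{i_t}>0$ for $t=1,\dots,n$. These inequalities persist when $x$ is truncated to a large finite interval. By (F1), the truncation has either at least $n$ sign changes, or exactly $n-1$ and a negative first nonzero entry. In both cases the required $j_1<\dots<j_n$ exist.

If $A$ is not TN, let $M$ be a square submatrix with negative determinant and of smallest order $n$. Let $y_t=(-1)^t$ and $x=M^{-1}y$. The minors of order $n-1$ are nonnegative, so Cramer's rule gives $(-1)^tx_t\le0$ for each $t$. Place $x$ on the generations indexing the columns of $M$, and let $r$ and $r'$ be its positive and negative parts. This pair violates no new reversals.

Statement 1 implies statement 3 by Proposition 3, since additivity, triangularity and nonnegativity of minors pass to limits.

Finally, assume statement 3, and let $A$ be the matrix of $\phi$. Given $N\ge1$, choose $M>N$ such that $\sum_{i>M}A_{ij}<1/N$ for $|j|\le N$. Restrict $A$ to $\{-N,\dots,M\}$, and replace the last row by the sum of all rows $i\ge M$. The resulting matrix $B$ is lower triangular and stochastic. It is TN, because determinants are linear in the last row.

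Factor $B$ as in (F3), add $\eta I$ to each factor, and apply Lemma 1. As $\eta\downarrow0$, we obtain products of stochastic lower bidiagonal matrices converging to $B$. Each such bidiagonal matrix is implemented by geometric rules, by letting generations $M-1,M-2,\dots,-N$ act one at a time. Hence there is $\psi^N\in\mathcal C$ with $\|\psi^N(e^j)-\phi(e^j)\|\le3/N$ for $|j|\le N$. For each $r$,
$$\|\psi^N(r)-\phi(r)\|\le\frac3N\|r\|+2\sum_{|j|>N}r_j\longrightarrow0 .\qquad∎$$

**Proof of Proposition 2.** A rule with profile (2) is balanced, and its matrix is TN by (F4). By Proposition 1, it is weakly attainable.

Conversely, let $\phi\neq\phi^0$ be translation invariant and weakly attainable. By passing to limits, $\phi$ is additive and feasible, and its matrix is lower triangular and TN. So it has a profile $f(z)=\sum_n a_nz^n$. We show that $\omega=1-\sum_na_n$ is zero.

Take a compound rule with matrix $A$, and let $0<i<k$. Set $\lambda_k=1$ in every round. This leaves the rows before $k$ unchanged, and it turns $A_{kj}$ into $1-\sum_{l<k}A_{lj}$ for $j\le k$. The new matrix is TN, so
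$$A_{i0}\Big(1-\sum_{l<k}A_{l1}\Big)\ge A_{i1}\Big(1-\sum_{l<k}A_{l0}\Big).$$
The sums have finitely many nonzero terms, so the inequality passes to the matrix of $\phi$. Letting $k\to\infty$ gives $a_i\omega\ge a_{i-1}\omega$ for each $i\ge1$. If $\omega>0$, then $(a_n)$ is nonnegative, nondecreasing and summable. It is therefore zero, which is excluded.

Thus $\sum_na_n=1$. In particular, $f$ is bounded on the unit disc, so each $\xi_k$ in (F4) is smaller than one. Normalizing each factor to equal one at $z=1$ gives (2), where $z^s$ contributes $s$ factors with $p_k=1$. ∎

### 6.2 Logical independence of the axioms in Proposition 1

Each of the following rules is balanced and violates exactly one of the three axioms in statement 2.

- Generation $0$ keeps $\min\{r_0,1\}$ and gives the excess to generation $1$, and no other transfer occurs. This violates additivity. No new reversals holds because, for each pair $r,r'$, we have $\phi(r)-\phi(r')=A(r-r')$ for the matrix $A$ of some geometric rule.
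- The rule $\phi_i(r)=r_{i+1}$ violates independence of a future income.
- Generation $0$ gives all its income to generation $2$, and no other transfer occurs. This violates no new reversals, as the minor with rows $1,2$ and columns $0,1$ equals $-1$.
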